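# A Priori Probability Is Nearly Optimal under Every Mixable Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk proved that a computable predictor that is optimal on a data sequence under the log loss function is optimal on it under every computable proper mixable loss function. His theorem does not cover the ideal learner for log loss, Solomonoff's predictor, which is not computable. We show that the predictor obtained by conditioning the discrete a priori probability comes within $O(\sqrt{T\ln\ln T})$ of the predictive complexity of every data sequence of length $T$, under every computable proper mixable loss function. The same holds on every decidable selection of steps. For this predictor, and in the sense of Cesàro convergence, this answers Hutter's question about predicting selected bits. The rate is exact for every version of the a priori probability: under the Brier loss function it is attained on Chaitin's $\Omega$. By contrast, a version of Levin's continuous semimeasure has linear Brier regret on a Martin-Löf random sequence.

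## 1 Introduction

Probabilistic predictors are usually trained under log loss and then used by people whose loss functions are different. Vovk [17] gave a reason to trust this practice. If a computable predictor attains the predictive complexity of a data sequence under log loss, to within a constant, then it does so under every computable proper mixable loss function.

This leaves open whether *learning* under log loss produces a predictor that is good under other loss functions. A given sequence may have no optimal computable predictor, and then the theorem is silent. For ordinary Bayesian learning the answer is negative. Mix the constant predictions $0.01$ and $0.5$, and let every fifth label be $1$. The mixture converges to $0.5$, which has the smaller log loss. Its Brier loss per step tends to $0.25$, while that of the other constant is below $0.2$.

Our answer is that the defect disappears when the prior is universal. Let $S$ be the predictor obtained by conditioning the discrete a priori probability.

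- On every sequence of length $T$, and under every computable proper mixable loss function, the loss of $S$ exceeds predictive complexity by at most $O(\sqrt{T\ln\ln T})$ (Theorem 1). The same holds on selected steps (Theorem 2).
- This rate cannot be improved for any version of $S$ (Theorem 3).
- With Levin's continuous semimeasure in place of the discrete one, the excess can be linear (Theorem 4).

The predictor $S$ goes back to Solomonoff and Cover; see [3, 16]. The classical guarantees for universal priors under general loss functions assume data drawn from a computable measure [5, 16]. We know of no earlier sublinear bound of this kind for arbitrary individual sequences. Hutter [6] asked whether universal induction learns a regularity that governs only some of the bits, the others being arbitrary. Lattimore, Hutter, and Gavane [11] treated deterministic regularities and left stochastic ones open.

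Forecasters can also be designed to serve many loss functions at once, as by Chernov and Vovk [2] and Liu, Luo, and Ratliff [12]. Their regret against finitely many experts is smaller than ours, but the loss functions enter their construction. The definition of $S$ mentions none.

## 2 Loss Functions

A *loss function* is a pair $\lambda=(\lambda_0,\lambda_1)$ of maps $[0,1]\to[0,\infty]$ that are finite on $(0,1)$. Here $\lambda_y(p)$ is the loss of the prediction $p$ when the label is $y$. Write $p[1]:=p$ and $p[0]:=1-p$.

We call $\lambda$ *proper* if $\sum_y p[y]\lambda_y(q)$ is minimized at $q=p$. We call it *$\eta$-mixable* if the points of $[0,1]^2$ lying coordinatewise below some $(e^{-\eta\lambda_0(p)},e^{-\eta\lambda_1(p)})$ form a convex set. The log loss $-\ln p[y]$, the Brier loss $(y-p)^2$, and the spherical loss are computable, proper, and mixable [17].

We use only the following standard properties. The first is the geometric fact behind Vovk's theorem.

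**Lemma 1.** *Let $\lambda$ be proper and $1$-mixable, and let $p\in(0,1)$. Then*
$$\sum_y p[y]\,e^{\lambda_y(p)-\lambda_y(q)}\le1\qquad(q\in[0,1]),\tag{1}$$
$$|\lambda_y(p)-\lambda_y(q)|\le|\ln p[y]-\ln q[y]|\qquad(q\in(0,1)).\tag{2}$$
*The function $\Phi(a_0,a_1):=\min_q\sum_y a_y\lambda_y(q)$ is continuously differentiable for $a_0,a_1>0$, and*
$$\frac{\partial\Phi}{\partial a_y}=\lambda_y\Bigl(\frac{a_1}{a_0+a_1}\Bigr).\tag{3}$$

*Proof.* By mixability and propriety,
$$-\sum_y p[y]\ln\bigl((1-t)e^{-\lambda_y(p)}+te^{-\lambda_y(q)}\bigr)\ge\sum_y p[y]\lambda_y(p).$$
Differentiating at $t=0$ gives (1).

Put $z:=e^{\lambda_1(p)-\lambda_1(q)}$. Inequality (1) and its counterpart with $p,q$ exchanged give $(1-pz)(1-q/z)\ge(1-p)(1-q)$. This is $(z-1)(pz-q)\le0$, so $z$ lies between $1$ and $q/p$. This proves (2) for $y=1$, and the case $y=0$ is symmetric.

Finally, $\Phi$ is concave, and the right-hand side of (3) is a supergradient that is continuous by (2). ∎

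## 3 Predictive Complexity and A Priori Probability

We use the setting of [17]. An observation $(x,y)\in\mathbf Z=\mathbf X\times\{0,1\}$ consists of an object from a finite set $\mathbf X$ and a label. A *predictor* is a map $F:\mathbf Z^*\times\mathbf X\to[0,1]$. Its cumulative loss on $\sigma\in\mathbf Z^*$ is $\operatorname{Loss}^\lambda_F(\sigma)$.

A *selection rule* is a set $A\subseteq\mathbf Z^*\times\mathbf X$. A step is selected if the pair (past observations, current object) belongs to $A$. Let $N_A(\sigma)$ be the number of selected steps in $\sigma$, and let $\operatorname{Loss}^{\lambda,A}_F(\sigma)$ be the loss of $F$ on them. A function $L$ on $\mathbf Z^*$ is a *superloss process for $(\lambda,A)$* if it vanishes on the empty sequence and for every $(\sigma,x)$ there is $q\in[0,1]$ with
$$L(\sigma,x,y)\ge L(\sigma)+\mathbf 1_A(\sigma,x)\lambda_y(q),\qquad y=0,1.\tag{4}$$

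Suppose that all steps are selected and $\lambda$ is computable and mixable. Then there is an upper semicomputable superloss process $\mathcal K^\lambda$ that is least up to an additive constant [8]. This is *predictive complexity*. In particular, $\mathcal K^\lambda\le\operatorname{Loss}^\lambda_F+O(1)$ for every computable $F$.

### The Predictor $S$

A *discrete a priori probability* is a lower semicomputable $m:\mathbf Z^*\to[0,1]$ with $\sum m\le1$ such that every lower semicomputable $\nu\ge0$ with $\sum\nu<\infty$ satisfies $\nu=O(m)$. Examples are $2^{-K(\sigma)}$, where $K$ is prefix complexity, and the output distribution of a universal prefix machine. We refer to [15] for these notions and for standard facts about Martin-Löf randomness.

Fix any such $m$. Writing $\sqsupseteq$ for extension, put
$$Q(\sigma):=\sum_{\rho\sqsupseteq\sigma}m(\rho),\qquad S(\sigma,x):=\frac{Q(\sigma,x,1)}{Q(\sigma,x,0)+Q(\sigma,x,1)}.$$
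If $\mathbf X$ has one element, the log loss of $S$ on a sequence of length $T$ is at most $-\ln m(\sigma)\le\mathcal K^{\ln}(\sigma)+O(\ln T)$, by telescoping. Nothing telescopes for other loss functions, or for selected steps. Vovk's proof does not apply either, because it builds a semicomputable process out of the predictions and so needs them to be computable.

## 4 A Statement of Universality

Put $\varphi(N):=\sqrt{N\ln\ln(N+16)}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $m$ and every computable proper $\eta$-mixable $\lambda$ there is $c$ such that, for all $T$ and all $\sigma\in\mathbf Z^T$,*
$$\operatorname{Loss}^\lambda_S(\sigma)\le\mathcal K^\lambda(\sigma)+\frac C\eta\,\varphi(T)+c.$$

The choice of universal machine affects only $c$. Theorem 1 is a special case of the following result, proved in Section 5.

**Theorem 2.** *Let $\lambda$ be computable, proper, and $\eta$-mixable, let $A$ be decidable, and let $L$ be an upper semicomputable superloss process for $(\lambda,A)$. There is $c$ such that, for all $\sigma\in\mathbf Z^*$,*
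$$\operatorname{Loss}^{\lambda,A}_S(\sigma)\le L(\sigma)+\frac C\eta\,\varphi(N_A(\sigma))+c.$$

If no rate is required, the loss function need be neither mixable nor computable.

**Corollary 1.** *Let $\lambda$ be proper, finite, and continuous on $[0,1]$, and let $F$ be computable. Then*
$$\max_{\sigma\in\mathbf Z^T}\bigl(\operatorname{Loss}^\lambda_S(\sigma)-\operatorname{Loss}^\lambda_F(\sigma)\bigr)\le o(T).$$

*Proof.* We have $\lambda_y(p)=H(p)+(y-p)H'(p)$ for a concave $H\in C^1[0,1]$. Using Bernstein polynomials, approximate $H$ in $C^1$ by concave polynomials with rational coefficients. The corresponding proper loss functions approximate $\lambda$ uniformly, and adding a constant makes them nonnegative. They are computable and Lipschitz, hence mixable (see, e.g., [12]). Apply Theorem 1 to them. ∎

The next corollary concerns Hutter's question.

**Corollary 2.** *Let $A$ be decidable and $F$ computable. Let the data come from any probability measure, computable or not, under which the conditional probability of the label $1$ at each selected step is given by $F$. Then, almost surely, the sum of $(S-F)^2$ over the first $N$ selected steps is $O(\varphi(N))$.*

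*Proof.* At a selected step,
$$(S-y)^2-(F-y)^2=(S-F)^2+2(S-F)(F-y).$$
By Theorem 2, the left-hand sides sum to at most $O(\varphi(N))$. The last terms are bounded martingale differences, so their sum is $O(\varphi(N))$ almost surely. ∎

Thus $S$ learns a computable law of the labels even when the objects and the unselected labels are chosen by an adversary.

## 5 Pouring the Prior

We think of the enumeration of $m$ as pouring mass, at unit speed, down the tree with vertex set $\mathbf Z^*\cup(\mathbf Z^*\times\mathbf X)$. The current prediction at a vertex is the frequency of the label $1$ in the mass that has passed through it. This is the follow-the-leader rule, which is known to have small regret under all Lipschitz proper loss functions at once [13].

That fact controls only an average over the poured mass. We shall prove that the mass with large regret is exponentially small, and then use the maximality of $m$ to exclude large regret altogether.

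A *pouring* consists of positive initial weights $m_0(\sigma)$ and a map $s\mapsto\sigma_s\in\mathbf Z^*$ on $[0,s^*)$, where $\sum m_0+s^*\le1$. The map is piecewise constant, with finitely many pieces before each $s<s^*$. With $|\cdot|$ denoting Lebesgue measure, put
$$Q_s(v):=\sum_{\rho\sqsupseteq v}m_0(\rho)+|\{t<s:\sigma_t\sqsupseteq v\}|.$$
For $v\in\mathbf Z^*\times\mathbf X$ put $S_s(v):=Q_s(v,1)/Q_s(v)$. Given a selection rule $A$ and any map $q:A\to[0,1]$, define the regret
$$R_s(\sigma):=\sum_{v\in A,\ (v,y)\sqsubseteq\sigma}\bigl(\lambda_y(S_s(v))-\lambda_y(q(v))\bigr).$$

**Proposition 1.** *There is an absolute constant $C_0$ such that, for every pouring, every proper $1$-mixable $\lambda$, all $A$ and $q$, and all $\theta\in(0,1/8]$,*
$$\int_0^{s^*}\exp\bigl(\theta R_s(\sigma_s)-C_0\theta^2N_A(\sigma_s)\bigr)\,ds\le2.$$

No computability is assumed here.

*Proof.* By monotone convergence we may assume that there are finitely many pieces. All implied constants are absolute. For $a,n>0$ put
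$$\gamma(a,n):=\int_0^1\ln\frac{a+\tau n}{\tau n}\,d\tau,\qquad h(a,n):=n\,e^{\theta\gamma(a,n)},$$
and let $h(a,0):=0$. For a vertex $v$ and a time interval $I=[s_1,s_2]$, let
$$h_v(I):=h\bigl(Q_{s_1}(v),\,Q_{s_2}(v)-Q_{s_1}(v)\bigr).$$
Let $\mu_v(I)$ be the integral in the proposition, restricted to $\{s\in I:\sigma_s\sqsupseteq v\}$ and with only the vertices extending $v$ (including $v$) counted in $R_s$ and $N_A$. We claim that
$$\mu_v(I)\le h_v(I)\quad\text{for all }v\text{ and }I.\tag{5}$$
This suffices, since $h(a,n)\le n(e/n)^\theta\le2$ when $a+n\le1$.

The claim is trivial at vertices through which nothing is poured. We prove it for $v$, assuming it for the children of $v$.

*Step 1: unselected vertices.* Suppose $a=\sum a_i$ and $n=\sum n_i>0$. Put $\pi_i:=n_i/n$ and $p_\tau[i]:=(a_i+\tau n_i)/(a+\tau n)$. Here and below we omit terms with $n_i=0$. Then
$$\frac{h(a_i,n_i)}{h(a,n)}=\pi_i\exp\Bigl(\theta\int_0^1\ln\frac{p_\tau[i]}{\pi_i}\,d\tau\Bigr).\tag{6}$$
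By Jensen's inequality these ratios sum to at most $\bigl(\sum_i\int_0^1p_\tau[i]\,d\tau\bigr)^\theta\le1$. This proves (5) for $v\notin A$. If $v\in\mathbf Z^*$, we treat the mass that stops at $v$ as one more child. It contributes $n_i\le h(a_i,n_i)$.

*Step 2: integrating a weight.* Let $w$ be a child of $v$ whose mass grows from $a'$ to $a'+n'>a'$ during $I$. Put $\tau(s):=(Q_s(w)-a')/n'$. Let $J=[t_1,t_2]\subseteq I$ have $j:=\tau(t_2)-\tau(t_1)>0$.

The average of $\ln(a'+\tau n')$ over an interval of length $j$ is largest for $[1-j,1]$. Since $\ln(a'+\tau n')-\ln\tau$ is decreasing, that average exceeds the average over $[0,1]$ by at most the corresponding excess for $\ln\tau$, which is $-(1-j)\ln(1-j)/j$. Let $\mathrm H(j):=-j\ln j-(1-j)\ln(1-j)$. The induction hypothesis gives
$$\frac{\mu_w(J)}{h_w(I)}\le\frac{h_w(J)}{h_w(I)}\le je^{\theta \mathrm H(j)/j}\le j+\theta \mathrm H(j)(e/j)^\theta\le j+O(\theta)\sqrt{j(1-j)}.$$
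The last square root is at most $\sqrt{\tau(t_2)}$. If $t_2=s_2$, it is also at most $\sqrt{\tau(t_1)}$, which vanishes when $t_1=s_1$. So the error can be charged to endpoints of $J$ that are interior to $I$.

Let $g$ be a positive Lipschitz function on $I$. Apply the estimate to the components of $\{g>z\}$, whose interior endpoints satisfy $g=z$, and integrate over $z>0$. The area formula gives
$$\frac1{h_w(I)}\int_I g\,d\mu_w\le\int_I g\,d\tau+O(\theta)\int_I\sqrt\tau\,|dg|.\tag{7}$$

*Step 3: selected vertices.* Let $v\in A$. Suppose that during $I$ the mass of the child $w=(v,y)$ grows from $a_y$ to $a_y+n_y$, and use the notation of Steps 1 and 2. Put
$$d_y(s):=\lambda_y(S_s(v))-\lambda_y(S_{s_2}(v)),\qquad V(s):=\ln\frac{Q_{s_2}(w)}{Q_s(w)}+\ln\frac{Q_{s_2}(v)}{Q_s(v)}.$$
The function $V$ decreases to $0$. By (2), $|d_y|\le V$ and $|d_y'|\le|V'|$. The two ratios in $V$ are at most $1/\tau$ and $1/(\tau\pi_y)$, so
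$$\sqrt\tau\,e^{V/4}\le\pi_y^{-1/4}.$$
Take $g:=e^{\theta d_y}$ and put $\bar d_y:=\int_I d_y\,d\tau$. Then $|\bar d_y|=O(\pi_y^{-1/4})$ and
$$\int_I\sqrt\tau\,|dg|\le\theta\pi_y^{-1/4}\int_0^\infty e^{-V/8}\,dV,$$
$$\int_I g\,d\tau\le1+\theta\bar d_y+\theta^2\int_I V^2e^{V/8}\,d\tau\le1+\theta\bar d_y+O(\theta^2\pi_y^{-1/4}).$$
So (7) yields, for an absolute constant $C_1$,
$$\int_I e^{\theta d_y}\,d\mu_w\le h_w(I)\bigl(1+\theta\bar d_y+C_1\theta^2\pi_y^{-1/4}\bigr).\tag{8}$$

We now compare the actual path of the pair of masses with the straight segment joining its endpoints. The prediction along the segment is $p_\tau$, and $p_1=S_{s_2}(v)$. Put
$$\tilde d_y:=\int_0^1\bigl(\lambda_y(p_\tau)-\lambda_y(p_1)\bigr)d\tau,\qquad X_y:=\int_0^1\Bigl(\lambda_y(p_\tau)-\lambda_y(q(v))+\ln\frac{p_\tau[y]}{\pi_y}\Bigr)d\tau.$$
By (2), $|\tilde d_y|\le1$. By (3), the total loss along either path is the increment of $\Phi$, and therefore
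$$\sum_y\pi_y(\bar d_y-\tilde d_y)=0.\tag{9}$$
By Jensen's inequality and (1), $\sum_y\pi_ye^{X_y}\le1$.

Combining (6) and (8) gives
$$e^{C_0\theta^2}\frac{\mu_v(I)}{h_v(I)}\le\sum_y\pi_ye^{\theta X_y}G_y,\qquad G_y:=e^{-\theta\tilde d_y}\bigl(1+\theta\bar d_y+C_1\theta^2\pi_y^{-1/4}\bigr).$$
By Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)\le2$, the sum is at most $(\sum_y\pi_yG_y^2)^{1/2}$. Finally,
$$G_y^2=1+2\theta(\bar d_y-\tilde d_y)+O(\theta^2\pi_y^{-1/2}),$$
so (9) gives $\sum_y\pi_yG_y^2\le1+O(\theta^2)$. This proves (5) when $C_0$ is large enough. ∎

We need a version that covers all prefixes of the poured sequence. For integers $k\ge1$ put
$$\psi_k(N):=C_2\bigl(\varphi(N)+\sqrt{kN}+k\ln^2(N+2)\bigr),$$
where $C_2$ is a sufficiently large absolute integer.

**Lemma 2.** *In the setting of Proposition 1, the times $s$ at which $R_s(\sigma)>\psi_k(N_A(\sigma))$ for some $\sigma\sqsubseteq\sigma_s$ have measure at most $6e^{-k}$.*

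*Proof.* For $i,l\ge0$, consider the rule that keeps the selected steps whose ranks lie in the block $(l2^i,(l+1)2^i]$. Apply Proposition 1 to this rule, with
$$u:=k+2\ln\bigl((i+1)(l+1)\bigr),\qquad\theta:=\min\bigl(1/8,\sqrt{u2^{-i}}\bigr).$$
Outside a set of times of measure $2e^{-u}$, the regret on the block is at most $O(\sqrt{2^iu}+u)$. These measures sum to less than $6e^{-k}$.

The interval $(0,N]$ is a union of blocks, at most one for each $i\le\log_2N$, each with $l+1\le N2^{-i}$. Summing their bounds gives $\psi_k(N)$. ∎

*Proof of Theorem 2.* Multiplying $\lambda$ and $L$ by a rational number in $[\eta/2,\eta]$, we may assume $\eta=1$.

Choose a rational $\epsilon>0$ so small that $m_0:=\epsilon(2|\mathbf Z|)^{-\operatorname{length}}$ satisfies $m_0\le m/2$. The function $m-m_0$ is lower semicomputable. Enumerating it in positive rational increments gives a computable pouring, and $S_s\to S$ pointwise as $s\to s^*$.

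Call a time $s$ *$k$-bad* if some $\sigma\sqsubseteq\sigma_s$ satisfies
$$\operatorname{Loss}^{\lambda,A}_{S_s}(\sigma)>L(\sigma)+\psi_k(N_A(\sigma)).\tag{10}$$
By (4), $L$ is at least the selected loss of some map $q$, which need not be computable. So the $k$-bad times have measure at most $6e^{-k}$, by Lemma 2. Within each piece of the pouring they form an effectively open set. Hence
$$\nu(\rho):=\sum_{k\ge1}2^k\,\bigl|\{s:\sigma_s=\rho\text{ and }s\text{ is }k\text{-bad}\}\bigr|$$
is lower semicomputable and summable. It follows that $\nu\le c'm$ for some $c'$. Fix $k$ with $2^{k-1}>c'$.

Suppose that some $\sigma$ satisfies (10) with $S$ in place of $S_s$. By continuity it satisfies (10) for all $s$ beyond some $s_0<s^*$. Only finitely many sequences are poured before $s_0$, so some extension $\rho$ of $\sigma$ is not among them. Every time at which $\rho$ is poured is then $k$-bad, and
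$$\nu(\rho)\ge2^k\bigl(m(\rho)-m_0(\rho)\bigr)\ge2^{k-1}m(\rho),$$
a contradiction. It remains to note that $\psi_k(N)\le2C_2\varphi(N)+c$ for a suitable $c$. ∎

## 6 Exactness of the Rate

In this section and the next, $\mathbf X$ has one element, so data sequences are binary strings. For a real $s\in[0,1)$, let $s^n$ be the string of its first $n$ binary digits. Chaitin's number $\Omega:=\sum_\sigma m(\sigma)$ is Martin-Löf random [9, 15].

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every $m$,*
$$\limsup_{T\to\infty}\frac{\operatorname{Loss}^{\mathrm{Brier}}_S(\Omega^T)-T/4}{\varphi(T)}\ge c_0.$$

The constant prediction $1/2$ has Brier loss $T/4$, so the rate in Theorem 1 is exact.

The idea is that near $\Omega$ the enumeration of $m$ behaves like a uniform sweep of the unit interval from left to right. This is in the spirit of the limit theorem of Barmpalias and Lewis-Pye [1]. The sweep has zero mean regret, but its regret fluctuates.

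### Preliminaries

We now pour all of $m$, with zero initial weights. The time interval is $[0,\Omega)$, the breakpoints are computable rationals $0=t_0<t_1<\cdots$, and $Q_s:=Q$ for $s\ge\Omega$. For a string $x$, let $[x]$ be its dyadic interval, $\underline x$ the left endpoint of that interval, and $\ell(x)$ the length of $x$. Let $u_n(s)$ be the fractional part of $2^ns$.

**Lemma 3.** *Let $U_z\subseteq[z]$ be effectively open uniformly in $z$, with $|U_z|\le|[z]|/4$ for all long $z$. Then it is impossible that, for all long prefixes $z$ of $\Omega$, the set $U_z$ contains an interval with right endpoint $\Omega$.*

*Proof.* Let $U'_z$ be the union of the intervals $(a,2b-a)$ over all rational $[a,b]\subseteq U_z$, intersected with the interior of $[z]$. Then $|U'_z|\le|[z]|/2$, and $U_z'$ would contain $\Omega$. Start from a long prefix $z$, split $U'_z$ effectively into disjoint dyadic intervals, and repeat inside each of them. This produces a Martin-Löf test covering $\Omega$. ∎

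Put $b(x):=2^{\ell(x)}Q_{\underline x}(x)$. This is the rescaled mass present at $x$ when time enters $[x]$.

**Lemma 4.** (a) *There is a rational $c>0$ such that $Q(\Omega^n0)+Q(\Omega^n1)>c\,2^{-n}u_n(\Omega)$ for all large $n$.* (b) *$b(\Omega^n)\to0$.*

*Proof.* (a) Since $\Omega$ is random, $\Omega-t_i\ge2^{-i}$ for large $i$. Put $\nu(x):=|[x]\cap[t_{i-1},t_i)|$ when $\ell(x)=i\ge1$. For large $n$, each point of $[\Omega^n]\cap[0,\Omega)$ lies in some $[t_{i-1},t_i)$ with $i>n$. So $\nu$ gives mass $2^{-n}u_n(\Omega)$ to the proper extensions of $\Omega^n$. Now use $\nu=O(m)$.

(b) Put $j(x0):=0$ and $j(x1):=2^{\ell(x)+1}|\{t\in[x0]:t<\Omega,\ \sigma_t\sqsupseteq x1\}|$. Each $t$ is counted at most once, so $\sum_nj(s^n)$ is an integrable lower semicomputable function of $s$. It is therefore finite at $\Omega$.

Suppose $b(\Omega^n)>\epsilon$ infinitely often, for a rational $\epsilon>0$. For $x\sqsupseteq z$, let $b_z(x)$ be the part of $b(x)$ poured after time $\underline z$, and put $J_z(x):=\sum_{z\sqsubset x'\sqsubseteq x}j(x')$. We have
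$$b_z(x0)+b_z(x1)-j(x1)\le2b_z(x),\qquad b_z(x1)\ge j(x1).$$
Hence $b_z+\epsilon/4-J_z$, set to $0$ once $J_z\ge\epsilon/4$, is a nonnegative supermartingale starting from $\epsilon/4$.

Let $U_z$ be the union of the interiors of those $[x]$ with $\underline x<\Omega$, $b_z(x)>\epsilon$, and $J_z(x)<\epsilon/4$. It is effectively open and has relative measure at most $1/4$. It contains $\Omega$ for every long prefix $z$, because only finitely many strings are poured before time $\underline z$. This contradicts Lemma 3. ∎

A pure sweep that has covered a fraction $u$ of an interval gives its two halves the masses $\min(u,1/2)$ and $(u-1/2)_+$. Its Brier loss at the point $u$, minus $1/4$, is
$$f(u):=-\tfrac14\quad(u<\tfrac12),\qquad f(u):=\tfrac1{4u^2}-\tfrac14\quad(u\ge\tfrac12).$$
This function has mean zero and is Hölder on the binary shift. It does not vanish at the fixed point $00\ldots$, so it is not a coboundary and has positive asymptotic variance ([14], Proposition 4.12). Its ergodic sums are therefore approximated almost surely by a nondegenerate Brownian motion, with error $o(\sqrt N)$ [4]. Consequently, for some rational $c_0>0$ and almost all $s$,
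$$\sum_{n<N}f(u_n(s))>8c_0\varphi(N)\quad\text{for infinitely many powers }N\text{ of }4.\tag{11}$$

### Proof of Theorem 3

Let $r_n(s)$ be the Brier loss of $S_s$ on digit $n+1$ of $s$, minus $1/4$; we read $0/0$ as $1/2$. Suppose that $\sum_{n<T}r_n(\Omega)\le c_0\varphi(T)$ for all large $T$. Take $c$ from Lemma 4 and a small rational $\delta\in(0,c/40]$, to be fixed below.

Let $z$ be a string of large length $K$. Probabilities now refer to the uniform distribution on $[z]$, and $\sum^N$ denotes summation over $K\le n<K+N$. By (11) we can find, effectively in $K$, a number $N_1$ with the following property. With probability more than $0.95$, some power $N$ of $4$ in $[K^2,N_1]$ satisfies
$$\sum\nolimits^Nf(u_n)>8c_0\varphi(N).\tag{12}$$
From now on $N$ ranges over these powers of $4$.

Let $U_z$ consist of the $s\in[z]$ with $s<\Omega$, other than multiples of $2^{-K-N_1}$, such that:

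1. $Q_s(s^n0)+Q_s(s^n1)>c\,2^{-n}u_n(s)$ and $b(s^n)<\delta$ for $K\le n<K+N_1$;
2. $\sum^Nr_n(s)<2c_0\varphi(N)$ for all $N$.

This set is effectively open. If $z$ is a long prefix of $\Omega$, both conditions hold at $\Omega$, by Lemma 4 and our supposition. They then hold on an interval with right endpoint $\Omega$. By Lemma 3, it suffices to prove $\mathbb P(U_z)\le1/4$ for all long $z$.

*Step 1: good levels.* Put $E_n:=\{t<\Omega:\sigma_t\sqsupseteq t^n\}$. These sets decrease with $n$. Let $\kappa_n(s)$ be the density of $E_n$ in $[s^n]$. Call $n$ *good* for $s$ if $\kappa_n(s)\ge c/40$ and $b(s^n)<\delta$. This depends only on $s^n$.

The points of $U_z$ that lie in a dyadic subinterval of $[z]$ where $U_z$ has density below $1/20$ have probability at most $0.05$. For any other $s\in U_z$ and any $n$ in our range, $[s^n]$ contains points of $U_z$ with $u_n$ arbitrarily close to $1/20$ or larger. Condition 1 then gives $b(s^n)+\kappa_n\ge c/20$. So all these $n$ are good for $s$.

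For good $n$, write $x=s^n$, $u=u_n(s)$, and $B_y:=2^nQ_{\underline x}(xy)$. Define $\hat r_n$ in the same way as $r_n$, but with the rescaled masses $2^nQ_s(x0)$ and $2^nQ_s(x1)$ replaced by
$$B_0+\kappa_n\min(u,1/2),\qquad B_1+\kappa_n(u-1/2)_+.\tag{13}$$

*Step 2: from $r_n$ to $\hat r_n$.* Let $\mathbb E_k$ be conditional expectation given $s^k$, and put $\Delta_k:=\mathbb E_{k+1}-\mathbb E_k$. Put $D_n:=E_n\setminus E_{n+1}$, and let $e_n(s)$ be the density of $D_n$ in $[\underline x,s)$.

The quantity $2^nQ_s(xy)-B_y$ differs from $2^n|E_n\cap[xy]\cap[0,s)|$ by at most $ue_n$. Expand $\mathbf 1_{E_n}-\kappa_n=\sum_{j\ge0}\Delta_{n+j}\mathbf 1_{E_n}$. The primitive of the $j$th term vanishes at the multiples of $2^{-n-j}$. Since the masses (13) sum to at least $cu/40$, we obtain
$$|r_n-\hat r_n|\le O(1/c)\Bigl(e_n+\sum_{j\ge0}w_j(u_n)\,|\Delta_{n+j}\mathbf 1_{E_n}|\Bigr),\qquad w_j(u):=\min(1,2^{-j}/u).$$

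Three estimates control this bound. First, Hardy's inequality gives $\sum_n\mathbb Ee_n^2\le4\sum_n\mathbb P(D_n)\le4$. Second, for each $j$,
$$\sum_n\|\Delta_{n+j}\mathbf 1_{E_n}\|_2^2=\sum_n\bigl(\|\mathbb E_{n+j+1}\mathbf 1_{E_n}\|_2^2-\|\mathbb E_{n+j}\mathbf 1_{E_n}\|_2^2\bigr)\le1+2\sum_n\mathbb P(D_n)\le3.$$
Third, the $L^2$ maximal ergodic inequality gives
$$\mathbb E\sup_N\frac1N\sum\nolimits^Nw_j(u_n)^2\le2\|w_j^2\|_2=O(2^{-j/2}).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_N N^{-1/2}\sum\nolimits^N|r_n-\hat r_n|\,\mathbf 1_{n\text{ good}}=O(1/c).$$
For large $K$ it follows that, with probability at least $0.95$, all these sums are at most $2c_0\varphi(N)$.

*Step 3: from $\hat r_n$ to $f$.* Put $\xi_n:=(\hat r_n-f(u_n))\mathbf 1_{n\text{ good}}$. For Brier loss,
$$\Phi(a_0,a_1)=\frac{a_0+a_1}4-\frac{(a_0-a_1)^2}{4(a_0+a_1)}.$$
As $u$ runs over $[0,1]$, both masses (13) grow by $\kappa_n/2$. So (3) gives $\mathbb E_n\xi_n\ge0$, and hence $\xi_n\ge\sum_{j\ge0}\Delta_{n+j}\xi_n$ almost surely.

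On each $[s^n]$ the function $\xi_n$ has total variation $O(1)$, and $|\xi_n|\le\min\bigl(1,O(\delta/(cu))\bigr)$. Therefore
$$\mathbb E_n(\Delta_{n+j}\xi_n)^2\le\beta_j^2,\qquad\beta_j=O\bigl(\min(\sqrt{\delta/c},\,2^{-j/2})\bigr).$$
For fixed $j$, the terms $\Delta_{n+j}\xi_n$ with $n$ in one residue class modulo $j+1$ are bounded martingale differences. Bernstein's inequality for martingales gives
$$\Bigl|\sum\nolimits^N\Delta_{n+j}\xi_n\Bigr|\le O(j+1)\bigl(\beta_j\sqrt{Nk}+k\bigr)$$
except with probability $2(j+1)e^{-k}$.

Use this with $k=j+2\ln\ln N$ for $j\le2\log_2N$. The remaining $j$ together contribute $O(1)$ in $L^2$. So, except with probability $O(\ln^{-2}N)$,
$$\sum\nolimits^N\xi_n\ge-O(\varphi(N))\sum_j(j+1)^{3/2}\beta_j-O(\sqrt N).$$
The series tends to $0$ with $\delta$. Fix $\delta$ so that the right-hand side is at least $-2c_0\varphi(N)$ for large $N$. Since $N$ runs over powers of $4$ starting from $K^2$, the exceptional probabilities sum to at most $0.05$ for large $K$.

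*Conclusion.* We have excluded four events, each of probability at most $0.05$. A point of $U_z$ outside them would satisfy $\sum^Nr_n>4c_0\varphi(N)$ for the $N$ in (12), contrary to Condition 2. Hence $\mathbb P(U_z)\le0.2$. ∎

## 7 Levin's Semimeasure

A *continuous semimeasure* is a function $\nu\ge0$ on binary strings that is at most $1$ at the empty string and satisfies $\nu(x)\ge\nu(x0)+\nu(x1)$. A version of *Levin's semimeasure* is a lower semicomputable one, $M$, that dominates all the others up to constant factors.

The predictor $S_M(x):=M(x1)/(M(x0)+M(x1))$ has log loss at most $\mathcal K^{\ln}+O(1)$ on every sequence. It thus meets every hypothesis of Vovk's theorem except computability.

**Theorem 4.** *There are a version $M$ of Levin's semimeasure and $\epsilon>0$ such that $\operatorname{Loss}^{\mathrm{Brier}}_{S_M}(\Omega^T)\ge(1/4+\epsilon)T$ for all large $T$.*

In a pouring, each portion of mass travels its whole path at once. In the enumeration of a continuous semimeasure, mass may wait at a vertex and move on later, and the proof exploits this. The device of adding a semimeasure adapted to a lower semicomputable random real is due to Hutter and Muchnik [7]; see also [10]. They used it to prevent convergence of the predictions.

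*Proof.* For $u>0$ define weights $W_u$ on the binary tree of depth $4$. Leaf number $j\in\{0,\dots,15\}$ gets $1+20\min(1,(16u-j)_+)$, and each inner vertex gets the sum over its children. For $u<1$, let $g(u)$ be the Brier loss of the resulting predictions on the first four digits of $u$. The weights are uniform at the start and at the end, so (3) gives $\int_0^1g=1$.

Now modify $W_u$ for $u<1/16$. With $w:=320u$, put
$$W_u(0001):=0,\qquad W_u(0^{4-i}):=2^i+(w-1)_+\quad(i=1,2,3).$$
The weights still increase with $u$, and each is at least the sum over its children.

The loss $(2+w)^{-2}$ at the vertex $000$ becomes $0$. At its three ancestors, the losses $l_i(w):=(2^i/(2^{i+1}+w))^2$ become $l_i((w-1)_+)$. For the modified $g$ we therefore have
$$320\Bigl(\int_0^1g-1\Bigr)\ge-\frac12+\sum_{i=1}^3\Bigl(\frac14-\int_{19}^{20}l_i\Bigr)\ge\frac14-\frac{84}{400}>0.$$

Stack these trees as follows. Give the empty string the value $21$. If $\ell(x)=4k$ and $1\le\ell(z)\le4$, put $u:=16^k(\Omega-\underline x)$, and let $\nu(xz):=16^{-k-1}W_u(z)$ if $u>0$ and $\nu(xz):=0$ otherwise.

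When $u>0$, the value $\nu(x)$ is at least $16^{-k}(1+20\min(1,u))$, and $\nu(x0)+\nu(x1)$ is at most this number. So $\nu/21$ is a continuous semimeasure. It is lower semicomputable, because the formulas increase with $\Omega$ and are continuous at irrational $\Omega$.

The number $\Omega$ is normal and $g$ is Riemann integrable. Hence the Brier loss per step of the predictions of $\nu$ along $\Omega$ tends to $\frac14\int g>\frac14$.

Finally, let $M_0$ be any version of Levin's semimeasure and put $M:=(\nu+\delta M_0)/22$ for a small rational $\delta>0$. We have $\nu(\Omega^n)\ge2^{-n}$, while $M_0(\Omega^n)=O(2^{-n})$ by randomness. So along $\Omega$ the predictions of $M$ and of $\nu$ differ by $O(\delta)$. ∎

## 8 Questions and Answers

*What does $m$ have that the mixture of two constants in the introduction lacks?*

Proposition 1 holds for every prior. It says that sequences with large regret receive little mass, and for an ordinary prior they exist all the same. The a priori probability also dominates the function $\nu$ that rewards its own bad moments. This is the only substantial use of its maximality in Theorem 2.

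*Can continuity be dropped from Corollary 1?*

No. Under the zero-one loss function, every deterministic predictor errs at each step of some sequence. On that sequence, one of the two constant predictors errs at most half the time.

*Does Corollary 2 hold for Levin's semimeasure?*

Not for every version. Take binary objects and write the data as one binary string $z=x_1y_1x_2\ldots$, with objects $x_1,\dots,x_t$. Put $\nu(z):=2^{-\ell(z)}$ if $0.x_1\ldots x_t<\Omega$, and $\nu(z):=0$ otherwise. Halve this value if $z$ ends with the label $1$ and $0.x_1\ldots x_t1>\Omega$. This is a lower semicomputable semimeasure.

Let the objects be the digits of $\Omega$ and the labels be fair coin tosses. Then $\nu$ predicts $1/3$ whenever the next digit of $\Omega$ is $0$, which happens on half of the steps. The interleaved sequence is almost surely Martin-Löf random, by van Lambalgen's theorem. So, for small $\delta$, the predictions of $(\nu+\delta M_0)/2$ stay close to those of $\nu$ with probability at least $1/2$.

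## 9 Conclusion

Conditioning the discrete a priori probability is a method of learning built for log loss. On every data sequence it is also optimal, to within $O(\sqrt{T\ln\ln T})$, under every computable proper mixable loss function, and this rate is exact. Optimality under log loss alone does not imply this, as Levin's semimeasure shows. We do not know whether some version of Levin's semimeasure has sublinear Brier regret on all sequences.
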